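\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb}

\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\renewcommand{\O}{\mathcal{O}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ISA}{\sqsubseteq}
\newcommand{\dlliter}{\textit{DL-Lite}_{\mathcal{R}}}
\newcommand{\tup}[1]{\langle#1\rangle}
\newcommand{\cert}{\mathit{cert}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\fold}{\mathit{fold}}
\newcommand{\nxt}{\mathit{next}}

\begin{document}
\title{Verification over a Fixed OBDM System:\\
NP-Complete or Quasi-Polynomial\\ for Forward Ontologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Verification over a Fixed OBDM System}
\institute{}
\sloppy
\maketitle

\begin{abstract}
Verification in Ontology-based Data Management (OBDM) asks whether a query
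characterizes a dataset. When the system and a one-tuple dataset are fixed,
verifying completeness is a constraint satisfaction problem (CSP) over the
canonical structure. This structure may be infinite, and then the CSP
dichotomy theorem does not apply. We prove a dichotomy for GLAV mappings and
\emph{forward} ontologies, which comprise $\mathcal{ELH}$ and the $\dlliter$
ontologies with no inverse role in role inclusions or on the right of concept
inclusions. The problem is NP-complete or solvable in time $n^{O(\log n)}$,
according to an algebraic criterion. The main tool extends the tractable side
of the CSP dichotomy to constraints of unbounded arity given by oracles.
Inverse roles in role inclusions destroy the dichotomy. Under the Exponential
Time Hypothesis, some $\dlliter$ system with a single fact has a verification
problem that is neither NP-hard nor quasi-polynomial.
\end{abstract}

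\section{Introduction}

An OBDM system consists of an ontology, a source database, and a mapping
between them. Cima, Croce and Lenzerini~\cite{CCL21} study queries over the
ontology that characterize a dataset, either perfectly or by a sound or
complete approximation. They show that verifying a complete, sound, or perfect
characterization is NP-, coNP-, and DP-complete, respectively. Their lower
bounds hold for one fixed system and one fixed dataset with a single tuple.

The fixed setting is the one that users meet: an organization has one system,
and many candidate queries are tested against it. The existence of a hard
system says nothing about the system at hand. So we ask which systems have a
hard verification problem, and whether all the others have an easy one.

Without ontology the answer is the theorem of Bulatov~\cite{Bul17} and
Zhuk~\cite{Zhuk20}: evaluating conjunctive queries over a fixed finite
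structure is in P or NP-complete. An ontology attaches infinite trees to the
data, and whole regions of a query can be folded into these trees. Whether to
fold a region is a choice that involves unboundedly many variables, and such
choices nest to unbounded depth.

Classifications of individual ontologies have mostly concerned \emph{data}
complexity~\cite{BCLW14,LW17}. There the query is fixed, and for the ontologies
considered here the problem is always tractable. When the query varies, Kikot
et al.~\cite{KKZ11} showed that role inclusions cause intractability over a
single fact, and Bienvenu et al.~\cite{BKKPRZ17} obtained NP-hardness with a
fixed ontology. For infinite-domain CSPs, dichotomies are known for reducts of
$(\Z,<)$~\cite{BMM18} and of the unlabelled $d$-regular tree~\cite{Pie26}, and
non-dichotomies for $\omega$-categorical structures~\cite{BG08,BBHS26}.
Canonical structures in general belong to none of these classes. We are not
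aware of an earlier dichotomy that allows arbitrary data together with
ontologies of infinite depth.

Our contributions are the following.
\begin{itemize}
\item For forward ontologies, GLAV mappings, and any one-tuple dataset,
verifying completeness is NP-complete or solvable in time $n^{O(\log n)}$
(Theorem~\ref{th:main}). Hence, for each such system, either all three
verification problems are quasi-polynomial for every fixed dataset, or each of
them is intractable for some fixed dataset (Corollary~\ref{cor:system}).
\item CSPs over a fixed finite algebra with an idempotent weak near-unanimity
operation remain polynomial when the constraints have unbounded arity and are
accessible only through non-emptiness oracles (Theorem~\ref{th:oracle}). The
proof uses Zhuk's structural theorems and modifies his algorithm.
\item For full $\dlliter$ the dichotomy fails under the Exponential Time
Hypothesis (ETH). If $\mathrm{P}\neq\mathrm{NP}$, there are NP-intermediate
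systems and tractability of a system is undecidable
(Theorem~\ref{th:negative}).
\end{itemize}
We do not know whether $n^{O(\log n)}$ can be lowered to a polynomial.

Section~\ref{sec:prel} contains preliminaries, and Section~\ref{sec:frame}
defines the problems and states the results. Section~\ref{sec:oracle} treats
constraints given by oracles, Section~\ref{sec:dich} proves the dichotomy, and
Section~\ref{sec:inverse} deals with inverse roles. Section~\ref{sec:concl}
lists open problems.

\section{Preliminaries}\label{sec:prel}

\paragraph{OBDM Systems:} We follow~\cite{CCL21}. A system
$\Sigma=\tup{\tup{\O,\S,\M},D}$ has an ontology $\O$, a source schema $\S$, a
GLAV mapping $\M$, and an $\S$-database $D$ with constants $\dom(D)$. The chase
$\M(D)$ is a finite set of unary and binary atoms. A $\dlliter$
ontology~\cite{CDLLR07} consists of concept inclusions $B_1\ISA B_2$, role
inclusions $R_1\ISA R_2$, and disjointness assertions. Here a role $R$ is an
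atomic role $P$ or its inverse $P^-$, and $B_i$ is an atomic concept or
$\exists R$. We assume that $D\ne\emptyset$ and that $\Sigma$ is consistent,
as verification over an inconsistent system is trivial.

We write $\cert(q)$ for the certain answers over $\Sigma$ of a conjunctive
query (CQ) or a union of CQs (UCQ) $q$. The graph of a CQ joins two variables
when they share an atom.

\paragraph{Canonical Structure:} The structure $\C_\Sigma$ is obtained from
$\M(D)$ and the elements of $\dom(D)$ by closing under the inclusions of $\O$.
For each $\exists R$ occurring on a right-hand side, every element that must
satisfy it receives one fresh $R$-successor. For a CQ $q$, we have
$\vec c\in\cert(q)$ if and only if some homomorphism from $q$ to $\C_\Sigma$
sends the distinguished variables to $\vec c$. The same holds for
$\mathcal{ELH}$ with its usual tree-shaped canonical model~\cite{LTW09}.

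\paragraph{Polymorphisms:} A \emph{polymorphism} of a set $\Gamma$ of relations
is an operation that preserves each of them when applied coordinatewise. A
\emph{Siggers} operation satisfies $s(a,r,e,a)=s(r,a,r,e)$. A \emph{WNU} is an
idempotent operation $w$ of arity $m\ge3$ with
$w(y,x,\dots,x)=\dots=w(x,\dots,x,y)$. Every WNU on a finite set generates a
\emph{special} one, satisfying
$w(x,\dots,x,w(x,\dots,x,y))=w(x,\dots,x,y)$~\cite{MM08}, so we take all WNUs
to be special.

\begin{fact}[see \cite{BKW17,MM08}]\label{f:alg}
Let $\Gamma$ be a set of relations on a finite set $U$. If $\Gamma$ has no
Siggers polymorphism, then the CSP of some finite subset of $\Gamma$ is
NP-complete. Otherwise there are a unary polymorphism $e=e\circ e$ and a WNU on
$U_0=e(U)$ that preserves $\rho\cap U_0^r$ for every $r$-ary $\rho\in\Gamma$.
\end{fact}

\section{Framework}\label{sec:frame}

A UCQ $q$ is a \emph{complete}, \emph{sound}, or \emph{perfect}
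characterization of a dataset $\lambda\subseteq\dom(D)^r$ if
$\cert(q)\supseteq\lambda$, $\cert(q)\subseteq\lambda$, or $\cert(q)=\lambda$,
respectively~\cite{CCL21}. For each of these properties X, and fixed $\Sigma$
and $\lambda$, we have the following problem.
\begin{center}
\framebox{\begin{tabular}{p{0.17\linewidth}p{0.68\linewidth}}
\textsc{Problem}: & \textbf{X-VQDEF$[\Sigma,\lambda]$}\\
\textsc{Input}: & A UCQ $q$ of size $n$ over the ontology of $\Sigma$.\\
\textsc{Question}: & Is $q$ an X characterization of $\lambda$?
\end{tabular}}
\end{center}

\begin{definition}
An ontology is \emph{forward} if it is in $\mathcal{ELH}$, or if it is in
$\dlliter$, its role inclusions relate atomic roles, and none of its concept
inclusions has a right-hand side $\exists P^-$.
\end{definition}

Range restrictions, disjointness, and cyclic existential assertions are all
allowed. We use only the following properties of $\C_\Sigma$ for a forward
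ontology. Let $A=\dom(\M(D))\cup\dom(D)$, and call the other elements
\emph{anonymous}. They form finitely branching trees below the elements of $A$.
Every binary atom that involves an anonymous element leads from a parent to its
child. Each anonymous element has one of finitely many \emph{types}, which
determines its concepts, the roles from its parent, and the types of its
children.

Fix a tuple $\vec c$ over $\dom(D)$. A relation on $\C_\Sigma$ is
\emph{definable} if it is defined by an existentially quantified conjunction of
atoms and equalities with parameters $\vec c$. A set $X\subseteq A$ is
\emph{bounded} if some finite definable set contains it. Definable sets are
closed under intersection, so there is then a least such set $U_X$. Let $U$ be
the union of all the $U_X$. It is finite because $A$ is.

\begin{definition}
Let $\Gamma(\Sigma,\vec c)$ consist of the definable relations contained in a
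power of $U$. The pair $(\Sigma,\vec c)$ is \emph{tame} if
$\Gamma(\Sigma,\vec c)$ has a Siggers polymorphism.
\end{definition}

\begin{theorem}\label{th:main}
Let $\Sigma$ have a forward ontology and a GLAV mapping. If $(\Sigma,\vec c)$
is tame, then Complete-VQDEF$[\Sigma,\{\vec c\}]$ is solvable in time
$n^{O(\log n)}$. Otherwise it is NP-complete, already for CQs.
\end{theorem}

\begin{example}
Let $\M(D)$ contain $N(0,1)$, $N(1,0)$, $B(1)$ and, for each
$(a_1,a_2,a_3)\in\{0,1\}^3$ with even sum, atoms $P_i(a_i,v)$, $i=1,2,3$, for a
fresh $v$. With the empty ontology, verification amounts to solving linear
equations modulo $2$. Now add $B\ISA\exists S$, $\exists S^-\ISA B$, and
$S\ISA P_i$ for $i=1,2,3$. The formula
$\exists v\,\bigwedge_i P_i(x_i,v)$ gains the answer $(1,1,1)$, so on $\{0,1\}$
it says that the number of ones is not $1$. Together with $N$, this relation
has an NP-complete CSP by Schaefer's theorem. Thus the ontology can change the
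side on which a system lies.
\end{example}

\begin{corollary}\label{cor:system}
For $\Sigma$ as in Theorem~\ref{th:main}, one of the following holds.
\begin{enumerate}
\item For every $\lambda$, all three problems X-VQDEF$[\Sigma,\lambda]$ are
solvable in time $n^{O(\log n)}$.
\item There are datasets for which the complete, sound, and perfect problems
are NP-complete, coNP-complete, and NP-hard, respectively.
\end{enumerate}
\end{corollary}
\begin{proof}
If all pairs $(\Sigma,\vec c)$ are tame, compute $\cert(q)$ by testing the
constantly many tuples of the arity of $\lambda$. Otherwise take a non-tame
$\vec c$, of arity $r$. The first two datasets are $\{\vec c\}$ and
$\dom(D)^r\setminus\{\vec c\}$. For the third, take a CQ $q_0$ with
$\vec c\in\cert(q_0)$ and $\lambda=\cert(q_0)$ minimal. Then the CQ
$q\wedge q_0$ is perfect for $\lambda$ if and only if $\vec c\in\cert(q)$.\qed
\end{proof}

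The restriction on the ontology cannot be dropped.

\begin{theorem}\label{th:negative}
Consider Complete-VQDEF$[\Sigma,\{(a)\}]$ for $\dlliter$ systems in which $D$
and $\M(D)$ each consist of one unary fact about $a$.
\begin{enumerate}
\item Under ETH, for some $\Sigma$ it is neither NP-hard nor solvable in time
$2^{(\log n)^{O(1)}}$.
\item If $\mathrm{P}\ne\mathrm{NP}$, for some $\Sigma$ it is neither NP-hard
nor in P.
\item If $\mathrm{P}\ne\mathrm{NP}$, it is undecidable, given $\Sigma$, whether
it is in P, and whether it is NP-hard.
\end{enumerate}
The only non-forward assertions needed have the form $P_1\ISA P_2^-$.
\end{theorem}

\section{Succinct Constraints}\label{sec:oracle}

Fix a finite set $U_0$ with a WNU $w$ of arity $m$. A \emph{subuniverse} is a
set or relation preserved by $w$. A CSP instance $\Theta$ has variables $x$,
whose domains $D_x$ are subuniverses of $U_0$. Its constraints are subuniverses
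$\rho$ of $D_{x_1}\times\dots\times D_{x_r}$ on distinct variables. A \emph{box
oracle} for $\rho$ tells, for subuniverses $B_1,\dots,B_r$, whether $\rho$
meets $B_1\times\dots\times B_r$.

\begin{theorem}\label{th:oracle}
If the constraints are given by box oracles, satisfiability is decidable in
time polynomial in the numbers of variables and constraints, counting each
oracle call as one step.
\end{theorem}

The theorem applies, for instance, to constraints presented by automata as
in~\cite{BGKW26}. Zhuk's algorithm~\cite{Zhuk20} replaces constraints by all
weaker ones, which an oracle does not permit. We follow its outline but weaken
only binary constraints, and we show that this suffices.

\paragraph{Zhuk's Theorems:} An instance is \emph{1-consistent} if each
constraint projects onto the domain of each of its variables. A \emph{path} is
a sequence $x_0,\rho_1,x_1,\dots,\rho_l,x_l$ where $x_{i-1}$ and $x_i$ occur in
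$\rho_i$. It \emph{connects} $c_0$ to $c_l$ if there are $c_i$ such that each
$(c_{i-1},c_i)$ lies in the projection of $\rho_i$ on $(x_{i-1},x_i)$. An
instance is:
\begin{itemize}
\item \emph{cycle-consistent} if it is 1-consistent and every closed path
connects each value to itself;
\item \emph{linked} if, for each variable occurring in a constraint, any two of
its values are connected by some closed path;
\item \emph{fragmented} if its variables split into two nonempty parts with no
constraint meeting both;
\item \emph{subdirect} if each value of each variable extends to a solution;
\item \emph{irreducible} if every instance made of projections of its
constraints is fragmented, linked, or subdirect.
\end{itemize}
A constraint is \emph{weaker} than $\rho$ if it uses only variables of $\rho$
and is implied by $\rho$. A \emph{weakening} of $\Theta$ consists of
constraints weaker than constraints of $\Theta$. In an \emph{expanded covering}
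of $\Theta$, each variable is a copy of a variable of $\Theta$. Each of its
constraints either relates copies of one variable and contains all constant
tuples, or is a copy of a constraint weaker than one of $\Theta$.

A subuniverse $B$ of $D_x$ is \emph{binary absorbing} if some binary term $f$
has $f(B,D_x)\cup f(D_x,B)\subseteq B$. A \emph{linear} algebra is a product of
algebras $(\Z_p;x_1+\dots+x_m)$ with $p$ prime and $p\mid m-1$, up to
isomorphism. Its nonempty subuniverses are the cosets of subgroups. Let
$\pi_x\colon D_x\to L_x$ be the largest linear quotient of $D_x$. Centers and
polynomial completeness are defined in~\cite{Zhuk20}. All that matters here is
that they are properties of a single domain, and so can be tabulated in
advance.

\begin{fact}[{\cite[Theorems 5.1, 5.5, 5.6]{Zhuk20}}]\label{f:safe}
Let $\Theta$ be cycle-consistent and irreducible. Restricting $x$ to a proper
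nonempty $B\subseteq D_x$ preserves satisfiability if $B$ is binary absorbing
or a center. If no domain has such a subset, the same holds when $B$ is a class
of a congruence with polynomially complete quotient. If neither kind of
restriction is available, then $|L_x|>1$ whenever $|D_x|>1$.
\end{fact}

For $t\in L=\prod_xL_x$, let $D^t$ restrict each $x$ to $\pi_x^{-1}(t_x)$. An
instance is \emph{crucial in $D^t$} if it has no solution in $D^t$, every
constraint depends on all its variables, and replacing any one constraint by
all strictly weaker ones creates a solution in $D^t$. Every instance with no
solution in $D^t$ has a crucial weakening.

Say that a binary constraint $Q\subseteq D_x\times D_y$ \emph{has a slack} if
there are a prime $p\mid m-1$ and a subuniverse $Q^+$ of
$D_x\times D_y\times\Z_p$ with two properties. Its projection on the first two
coordinates strictly contains $Q$, and each $(a,b,z)\in Q^+$ has $z=0$ exactly
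when $(a,b)\in Q$.

\begin{fact}[\cite{Zhuk24}]\label{f:crucial}
Let $\Theta$ be cycle-consistent, irreducible, and crucial in $D^t$. Suppose
that no restriction of Fact~\ref{f:safe} is available and that $\Theta$
restricted to $D^t$ is 1-consistent. Then one of the following holds:
\begin{enumerate}
\item[(a)] $\Theta$ is neither fragmented nor linked;
\item[(b)] every binary constraint of $\Theta$ has a slack;
\item[(c)] some expanded covering of $\Theta$ has a subinstance $\Upsilon$ that
is not subdirect and in which every binary constraint has a slack.
\end{enumerate}
\end{fact}

In the terminology of~\cite{Zhuk24}, the main inductive theorem of that paper
says that either $\Theta$ is connected, or an expanded covering has a linked
connected subinstance that is not subdirect. Connected instances are not
fragmented. By the lemma on connected instances, in a linked one each
constraint $Q$ is rectangular and induces perfect linear congruences $\sigma$.
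Such a $\sigma$ comes with a subuniverse $\zeta(a,a',z)$, $z\in\Z_p$, whose
projection on $(a,a')$ strictly contains $\sigma$ and in which $z=0$ exactly
when $(a,a')\in\sigma$. The slack is $\exists a'\,\zeta(a,a',z)\wedge Q(a',b)$.

\paragraph{The Algorithm:} We need two elementary lemmas.

\begin{lemma}\label{l:coset}
(i) Given a box oracle for $\rho$, generators of the coset $\pi(\rho)$ can be
computed in polynomial time. (ii) Let $\Omega\subseteq L$ be a coset given by
generators, and let $\Delta\subseteq\Omega$ be empty or a coset of index at
most $m$. Then $\Delta$ can be computed with polynomially many membership
tests.
\end{lemma}
\begin{proof}
(i) The oracle tells whether a prefix extends to a point of $\pi(\rho)$, so we
can extend prefixes one coordinate at a time. Find one point $t$. For each $i$
and each value, find, if possible, a point that agrees with $t$ before
coordinate $i$ and has that value at $i$. These points generate the coset.

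(ii) Write $\Omega=t+\tup{g_1,\dots,g_l}$, and let $\Delta$ be a coset of $H$.
By pigeonhole, among any $m$ generators, with repetitions, some nonempty
subfamily has its sum in $H$. So $H$ is generated by sums of at most $m$
generators, and $\Delta$ contains $t$ plus such a sum. It suffices to test $t$
plus each sum of at most $2m$ generators.\qed
\end{proof}

\begin{lemma}\label{l:onecons}
Let $\rho$ project onto $D_y$, where $D_y$ has no proper nonempty binary
absorbing subuniverse. If $\rho$ has a tuple in $D^t$, then its tuples in $D^t$
project onto $\pi_y^{-1}(t_y)$.
\end{lemma}
\begin{proof}
For $d\in D_y$, let $F_d$ be the image under $\pi$ of the tuples with $y=d$.
This is a coset, and
$F_{d_1}+\dots+F_{d_m}\subseteq F_{w(d_1,\dots,d_m)}$. So the values $d$ with
$|F_d|$ maximum form a binary absorbing subuniverse, which must be $D_y$. The
inclusion then shows that all $F_d$ are cosets of one subgroup, and that
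$d\mapsto F_d$ is a homomorphism onto a linear algebra. Hence $F_d$ depends
only on $\pi_y(d)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:oracle}]
Give each constraint its own copies of its variables, and join the copies by
equalities. It therefore suffices to solve instances that consist of
\emph{main} constraints, with box oracles and pairwise disjoint variables, and
explicit binary constraints, called \emph{links}. Let $k$ be the largest domain
size, and $h$ the largest number of pairs excluded by a link. Each recursive
call will decrease one of $k,h$ and increase neither. The recursion thus has
constant depth.

Repeat the following steps, returning to the first whenever a domain shrinks.
\begin{enumerate}
\item Enforce 1-consistency, and reject if a domain is empty. For each link,
add all larger subuniverses as links on the same variables. Discard the links
that exclude nothing, and accept if none is left. A link is \emph{minimal} if
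it contains no other link on the same variables.
\item For each $x$ with $|D_x|>1$ and each $c\in D_x$, let $D^{x,c}$ be the
domains obtained by setting $x=c$ and enforcing 1-consistency. Let
\[Y_x=\{y\mid D^{x,c}_y\neq D_y\text{ for all }c\in D_x\}.\]
Let $T_x$ be the set of assignments $s$ to $Y_x$ that lie in $D^{x,s(x)}$ and
satisfy the projections of all constraints to $Y_x$. Replace $D_x$ by the
projection of $T_x$ on $x$.
\item Let $\Theta^-$ be the instance without its minimal links. Remove every
value that extends to no solution of $\Theta^-$.
\item Apply a restriction of Fact~\ref{f:safe}, if one is available.
\end{enumerate}
Applying $w$ to 1-consistent families of domains gives a 1-consistent family,
so $T_x$ is a subuniverse. Recursive calls with smaller $k$, one for each $c$,
provide a box oracle for it. Step~3 uses calls with smaller $h$. Steps 1--3
lose no solution, and the next claim justifies Step~4.

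\begin{claim}
Once Steps 1 and 2 change nothing, every weakening $\Psi$ of $\Theta$ is
cycle-consistent and irreducible. If $\Psi$ is neither fragmented nor linked
and contains $x$, then its variables lie in $Y_x$ and every tuple of $T_x$
satisfies it.
\end{claim}
Indeed, following a closed path inside $D^{x,c}$ connects $c$ to itself. Let
$\Psi$ be neither fragmented nor linked. Its paths then divide the
variable--value pairs into at least two classes, each of which meets every
variable. All values in $D_y^{x,c}$ lie in the class of $(x,c)$, so $y\in Y_x$.
Hence $T_x$ implies $\Psi$. As $T_x$ projects onto $D_x$ for each such $x$, the
instance $\Psi$ is subdirect. Projections are weakenings, so irreducibility
follows, and the claim is proved.

Suppose now that Steps 1--4 change nothing. By Fact~\ref{f:safe},
satisfiability in any $D^t$ can be tested by a call with smaller $k$. Let
$\Omega$ be the set of $t\in L$ such that every constraint and every $T_x$ has
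a tuple in $D^t$. It is computable by Lemma~\ref{l:coset}(i) and linear
algebra. We shrink $\Omega$, maintaining that it is a coset containing the
images of all solutions, and we reject if it becomes empty. For a subinstance
$\Psi$, put
\[\Delta(\Psi)=\{t\in\Omega\mid\Psi\text{ has a solution in }D^t\}.\]
This set is empty or a coset, so $\Delta(\Psi)=\Omega$ can be tested on
generators. If $\Delta(\Theta)=\Omega$, accept. Otherwise delete currently
minimal links, one at a time, as long as $\Delta\ne\Omega$ is preserved. We
obtain $\Theta'$ with $\Delta(\Theta')\neq\Omega$ and
$\Delta(\Theta'-Q)=\Omega$ for every minimal link $Q$ of $\Theta'$. Some link
remains, because the main constraints have disjoint variables.

\begin{claim}
Some minimal link of $\Theta'$ has a slack.
\end{claim}
Take $t\in\Omega\setminus\Delta(\Theta')$ and a weakening $\Theta''$ of
$\Theta'$ that is crucial in $D^t$. It may weaken main constraints, but the
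algorithm never computes it. By the first claim and Lemma~\ref{l:onecons},
Fact~\ref{f:crucial} applies to $\Theta''$. Case (a) is impossible, since a
tuple of $T_x$ in $D^t$ would satisfy $\Theta''$.

In case (b), let $Q$ be any minimal link of $\Theta'$. The instance
$\Theta'-Q$ has a solution in $D^t$ and implies everything strictly weaker than
$Q$. So $Q$ itself belongs to $\Theta''$, and has a slack.

In case (c), recall that $\Theta^-$ is subdirect by Step~3, and give each
variable of $\Upsilon$ the value of its original in a solution of $\Theta^-$.
Since $\Upsilon$ is not subdirect, it contains a copy of a constraint that
$\Theta^-$ does not imply. This constraint is weaker than a link $Q$ of
$\Theta'$ that is minimal in $\Theta$. It equals $Q$, because $\Theta^-$
implies everything strictly weaker. This proves the claim.

Replace this link $Q$ in $\Theta'$ by $Q^+$, with a new variable $z$. Every
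solution of $\Theta'-Q$ extends to the new instance. So the pairs
$(\pi(s),z)\in\Omega\times\Z_p$ given by its solutions form a coset that
projects onto $\Omega$. The section $z=0$ of this coset is $\Delta(\Theta')$,
which is therefore empty or of index at most $p\le m$. Compute it by
Lemma~\ref{l:coset}(ii), make it the new $\Omega$, and repeat. There are at
most $1+\log_2|L|$ rounds. Each call thus does polynomial work and makes
polynomially many recursive calls.\qed
\end{proof}

\section{Dichotomy}\label{sec:dich}

We now prove Theorem~\ref{th:main}. Membership in NP is
known~\cite{CCL21,LTW09}. If $(\Sigma,\vec c)$ is not tame, Fact~\ref{f:alg}
gives a finite subset of $\Gamma(\Sigma,\vec c)$ with an NP-complete CSP. In an
instance of it, replace each constraint by its definition, turn the parameters
into distinguished variables, and eliminate equalities by identifying
variables. The resulting CQ has $\vec c$ as a certain answer if and only if the
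instance is satisfiable.

Assume from now on that $(\Sigma,\vec c)$ is tame, and take $e$, $U_0$ and the
WNU from Fact~\ref{f:alg}. We regard the conditions $x_i=c_i$ as unary atoms,
and treat each connected component of each disjunct separately. So we must
decide whether a connected CQ $q$, with set of variables $V$, maps to
$\C_\Sigma$.

For a connected CQ $q'$, obtain $\fold(q')$ by repeatedly identifying variables
$x,x'$ that occur in atoms $P(x,y)$ and $P'(x',y)$. This is the fork
elimination of~\cite{LTW09}. A homomorphism that sends all second arguments of
binary atoms to anonymous elements factors through $\fold(q')$. In that case
$\fold(q')$ is a tree directed away from its root. Such a tree query is
evaluated bottom-up in polynomial time, over $A$ and the types.

If $\fold(q)$ is a tree with a match, we accept. Otherwise the image of every
homomorphism from $q$ meets $A$. Each variable then has only finitely many
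possible images, and these form a definable set. So every homomorphism sends
some variable $v_0$ to some $a\in A$ such that $\{a\}$ is bounded. We try all
such pairs $(v_0,a)$.

The next notion adapts the tree witnesses of~\cite{KKZ11}.

\begin{definition}
A \emph{pocket} is a nonempty connected set $W\subsetneq V$ with a function
$\ell\colon W\to\{1,2,\dots\}$ such that, for every atom $P(x,y)$ of $q$:
(i) if $x\in W$, then $y\in W$ and $\ell(y)=\ell(x)+1$; and (ii) if $x\notin W$
and $y\in W$, then $\ell(y)=1$.
\end{definition}

For $W\subseteq V$, let $q_W$ consist of the atoms that mention a variable of
$W$, and let the \emph{boundary} $\partial W$ consist of its other variables.

\begin{lemma}\label{l:laminar}
Two pockets are either nested, or disjoint and non-adjacent. All pockets can be
listed in polynomial time. For a pocket $W$, the query $\fold(q_W)$ is a tree
whose root is obtained by identifying all of $\partial W$.
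\end{lemma}
\begin{proof}
Let $y\in W\cap W'$ with $\ell(y)\le\ell'(y)$, and let $x\in W$ be adjacent to
$y$. If $x$ is a successor of $y$, then $x\in W'$ by (i). If it is a
predecessor, then $\ell'(y)\ge\ell(y)\ge2$, and $x\in W'$ by (ii). In both
cases $\ell(x)\le\ell'(x)$. By connectivity, $W\subseteq W'$. Disjoint pockets
are non-adjacent by (i).

A pocket is recovered from any of its variables of level $1$, by repeatedly
adding all successors, and the predecessors of variables of level at least $2$.
Finally, give $\partial W$ level $0$. Folding respects levels, so it yields a
connected acyclic digraph with in-degrees at most $1$. Such a digraph has only
one source, and every boundary variable is a source.\qed
\end{proof}

Pockets can be nested to linear depth, so applying Theorem~\ref{th:oracle} once
per level of nesting would take exponential time. We skip whole chains of
pockets at once, in the manner of heavy-path decompositions~\cite{ST83}.

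\paragraph{The Recursive Task:} We are given a pocket $W$. For each
$x\in\partial W$ we are also given a \emph{sort} $S_x$, which is one of the
sets $U_X$, and a subuniverse $B_x\subseteq S_x\cap U_0$. Let $\rho_W$ be the
set of tuples in $\prod_xS_x$ that extend to homomorphisms of $q_W$. Note that
$\rho_W\in\Gamma(\Sigma,\vec c)$. The task is to decide whether $\rho_W$ meets
$\prod_xB_x$. The initial call is treated in the same way, with $W=V$, empty
boundary, and the requirement that $v_0$ be mapped into $U_{\{a\}}$.

First we assign sorts to the variables of $W$. Choose $x_0\in\partial W$ and
put $S=S_{x_0}$; in the initial call, take $x_0=v_0$ and $S=U_{\{a\}}$. For
$v\in W$, fix a shortest path from $x_0$ to $v$ in $q_W$. It spells a word of
roles and inverse roles. The elements reachable from $S$ by a walk with this
word form a finite definable set. Its intersection $X_v$ with $A$ is therefore
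bounded, and we put $S_v=U_{X_v}$. Thus:
\begin{equation}\label{eq:sort}
\text{if $g$ is a homomorphism of $q_W$, $g(x_0)\in S$, and $g(v)\in A$, then
$g(v)\in S_v$.}
\end{equation}
The walks of $\C_\Sigma$ are the runs of a fixed pushdown automaton, whose
stack holds the types along the current branch. So $X_v$ is computable in
polynomial time, and $S_v$ is then read from a fixed table.

Call a pocket $K\subseteq W$ \emph{heavy} if $|K|>|W|/2$, and \emph{light}
otherwise. The heavy pockets form a chain by Lemma~\ref{l:laminar}. Let $Z$ be
a heavy pocket or $\emptyset$. Let $K_1,\dots,K_l$ be the maximal light pockets
disjoint from $Z$, and let $Y=W\setminus(Z\cup K_1\cup\dots\cup K_l)$. The
boundaries of $Z$ and of the $K_i$ lie in $Y\cup\partial W$. The instance
$\Theta_Z$ has the variables $v\in Y\cup\partial W$, ranging over $S_v$, and
the following constraints:
\begin{enumerate}
\item the atoms of $q_W$ among these variables;
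\item the relations $\rho_{K_1},\dots,\rho_{K_l}$;
\item if $Z\ne\emptyset$, that all variables of $\partial Z$ take the same
value, and that the tree query $\fold(q_Z)$ holds at this value.
\end{enumerate}
All these relations belong to $\Gamma(\Sigma,\vec c)$.

\begin{lemma}\label{l:flat}
The task has a positive answer if and only if some $\Theta_Z$ has a solution
with values in $U_0$ that sends each $x\in\partial W$ into $B_x$.
\end{lemma}
\begin{proof}
``\textbf{If part:}'' A solution extends to $Z$ and to each $K_i$ separately.
These sets are disjoint and non-adjacent, so the extensions combine into a
homomorphism of $q_W$.

``\textbf{Only-if part:}'' Let $g$ be a homomorphism as required. Let $Z$ be
the largest heavy pocket that $g$ maps to anonymous elements, or $\emptyset$ if
there is none. We show that $g(Y)\subseteq A$.

Suppose that $g$ maps a boundary variable to an anonymous element, of depth
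$d\ge 1$. By connectivity it maps each $y\in W$ to depth $d+\ell(y)$. Then
$Z=W$ and $Y=\emptyset$.

Otherwise, let $K$ be a connected component of the set of variables with
anonymous images. Then $K\subseteq W$, and $K$ is a pocket, with the depth of
the image as level. If $K$ is heavy, then $K\subseteq Z$. If $K$ is light, it
lies in $Z$ or in some $K_i$, by Lemma~\ref{l:laminar}. So $K$ misses $Y$.

By~\eqref{eq:sort}, $g$ respects the sorts on $Y$. It satisfies the third
constraint because on $q_Z$ it factors through $\fold(q_Z)$. Hence $g$ solves
$\Theta_Z$. So does $e\circ g$, which takes values in $U_0$ and agrees with $g$
on $\partial W$.\qed
\end{proof}

In the initial call, the ``if'' part may produce a homomorphism that sends
$v_0$ outside $U_{\{a\}}$. There we use the lemma only in this form: a solution
yields some homomorphism of $q$, and a homomorphism with $v_0\mapsto a$ yields
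a solution. This is all that is needed.

Restricted to $U_0$, the constraints of $\Theta_Z$ are subuniverses. Those of
the first and third kind are explicit. A box oracle for $\rho_{K_i}$ is a
recursive call on $K_i$, and $|K_i|\le|W|/2$. There are at most $n+1$ choices
of $Z$. By Theorem~\ref{th:oracle}, a call on $W$ therefore does $n^{O(1)}$
work and makes $n^{O(1)}$ calls on sets of at most half the size. The total
time is $n^{O(\log n)}$, which proves Theorem~\ref{th:main}.

\section{Inverse Roles}\label{sec:inverse}

As in~\cite{BKKPRZ17}, we let branches of the canonical structure be truth
assignments and let paths of the query be clauses. We add a third truth value
$*$, which satisfies every literal. To express a real choice at depth $j$, a
query must accept both $0$ and $1$ there and exclude $*$. This is a separation
problem, and we make its smallest solution as large as we wish. Products of
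canonical structures were used to encode computations in~\cite{FJLPW19}.

Let $N$ be a deterministic Turing machine with a one-way infinite tape, started
on the blank tape. Its head rests between cells. Each step crosses one cell, in
a direction determined by the state, and reads and rewrites that cell. This
model simulates the usual one with constant slowdown. Let $s_N(n)$ be the
largest head position in the first $n$ steps.

\begin{theorem}\label{th:machine}
From $N$ one can compute a system $\Sigma_N$, of the form described in
Theorem~\ref{th:negative}, such that
$\mathcal L_N={}$Complete-VQDEF$[\Sigma_N,\{(a)\}]$ has these properties.
\begin{enumerate}
\item[(a)] If $s_N(t)\ge3m$, then a CNF formula $\psi$ with $m$ variables can
be turned, in time polynomial in $|\psi|+t$, into a CQ that belongs to
$\mathcal L_N$ if and only if $\psi$ is satisfiable.
\item[(b)] $\mathcal L_N$ is decidable in time $2^{s_N(n)}\cdot n^{O(1)}$.
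\end{enumerate}
\end{theorem}

We describe the canonical structure as a tree with finitely many node types.
The type of a node determines the roles, in either direction, between its
parent and itself. It also determines the types of its children, which are
distinct. To generate such a tree, take a role $G_\tau$ for each non-root type
$\tau$. Assert $G_\tau\ISA R$ for the roles $R$ from the parent, and
$\exists G_\tau^-\ISA\exists G_{\tau'}$ for the types $\tau'$ of the children.
Assert $\mathit{Root}\ISA\exists G_{\tau'}$ for the children of the root, and
map one source fact to $\mathit{Root}(a)$. Queries may use the roles $G_\tau$
too.

\paragraph{Machine Trees:} Let the states of $N$ be $\Z_k$, with initial state
$0$. A \emph{cell} is a pair of a tape symbol and a number in $\Z_k$. The tree
$\T_0$ consists of the words of cells, and the \emph{height} of a word is its
length. The tree $\T_1$ consists of the words $\square^j\theta_1\dots\theta_i$
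with cells $\theta_l$, and such a word has height $j-i$.

A pair $(w_0,w_1)$ of equal heights is a configuration. The word $w_0$ is the
tape to the left of the head. The cells of $w_1$, reversed and followed by
blanks, are the tape to the right. The state is the sum of the numbers in the
two last symbols, counting $0$ for $\square$ or for a missing symbol. A step to
the left deletes the last cell of $w_0$ and appends a cell to $w_1$. A step to
the right appends a cell to $w_0$, and deletes the last cell of $w_1$ or, if
there is none, appends $\square$. The number in the appended cell is chosen to
produce the new state. This defines a partial function $\nxt$.

The type of a node of $\T_b$ records $b$, its own last symbol, that of its
parent, and its height modulo $3$. An edge has the type of its child. A step
traverses one edge in each tree. For each pair $(\tau_0,\tau_1)$ of edge types
traversed by some step, introduce a \emph{machine role}. In $\T_b$ it holds on
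the edges of type $\tau_b$, in the direction of increasing height. It is a
partial injection in each tree. Its \emph{residue} is the height modulo $3$ of
its first argument.

\begin{lemma}\label{l:climb}
Let a connected CQ have at most $n$ atoms, all with machine roles. If it maps
to both $\T_0$ and $\T_1$ with the same variable sent to the root, then no
variable is sent to a height above $s_N(n)$.
\end{lemma}
\begin{proof}
The two maps assign a configuration to each variable. A step depends only on
the last symbols involved, so adjacent variables receive configurations related
by $\nxt$ in one direction. Since $\nxt$ is a function, a shortest undirected
walk from an assigned configuration $\kappa$ to the initial one $\kappa_0$
first goes forward and then backward. So $\nxt^i(\kappa)=\nxt^j(\kappa_0)$ for
some $i,j\le n$. The number of symbols $\square$ bounds the height and never
decreases under $\nxt$. In $\nxt^j(\kappa_0)$ it equals $s_N(j)$.\qed
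\end{proof}

\paragraph{The Spine:} The root is $(\varepsilon,3)$. For each nonempty word
$u$ over $\{0,1,*\}$ there is a \emph{block} of five nodes $(u,\kappa)$, whose
\emph{kinds} are $\kappa\in\{1,2,3,1',2'\}$. The \emph{letter} of the block is
the last letter of $u$. The children of $(u,1)$ are $(u,2)$ and $(u,1')$. Those
of $(u,2)$ are $(u,3)$ and $(u,2')$. Those of $(u,3)$ include the three nodes
$(u\gamma,1)$. The type of a non-root spine node is its kind and letter. For
$i\in\{1,2,3\}$, the node $(u,i)$ has \emph{position} $3(|u|-1)+i$. If
$u\neq\varepsilon$, a role $U_i$ and all machine roles of residue $2-i$ lead
from it to its parent.

If $u$ has letter $b\in\{0,1\}$, then $(u,3)$ has one more child, the root of a
\emph{private} copy of $\T_b$. A node of height $h$ in this copy has position
$3|u|-1-h$. For $u\ne\varepsilon$, a role $E$ leads from $(u,3)$ to $(u,2)$,
and also to the private root if there is one. Thus $E$ and the machine roles
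always decrease the position by one.

A clause travels towards the root through five \emph{phases}. Each phase offers
two nodes, \emph{ahead} and \emph{behind}. For a word $u$ and a letter $\gamma$
they are given below, and we say that they belong to \emph{zone} $|u|$.
\begin{center}
\begin{tabular}{l|ccccc}
 & $\mathsf a$ & $\mathsf b$ & $\mathsf c$ & $\mathsf d$ & $\mathsf e$\\\hline
ahead & $(u\gamma,1)$ & $(u,3)$ & $(u,2)$ & $(u,1)$ & $(u,1')$\\
behind\ \ & \ $(u\gamma,2')$\ & \ $(u\gamma,2)$\ & \ $(u\gamma,1)$\ &
\ $(u,3)$\ & \ $(u,2)$\
\end{tabular}
\end{center}
Roles $K_{\mathsf a},\dots,K_{\mathsf e}$ lead from each phase to the next,
ahead to ahead and behind to behind, whenever the nodes exist. After
$\mathsf e$ comes phase $\mathsf a$ of zone $|u|-1$, that is, $(u,1)$ and
$(u,2')$. There are two additions. The role $K_{\mathsf e}$ also leads from
behind to ahead, from $(u,2)$ to $(u,1)$. For $b\in\{0,1\}$, the role
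$K_{\mathsf c}^b$ contains $K_{\mathsf c}$ and also leads from ahead to behind,
from $(u,2)$ to $(u,3)$, provided that $u$ has letter $b$ or $*$. All these
pairs are edges of the tree. Note that the five phases have five different sets
of kinds.

\begin{proof}[of Theorem~\ref{th:machine}(a)]
Using the roles $U_i$, build a path from the distinguished variable with
variables $x_1,\dots,x_m$ on it. Its matches send $x_j$ to
$(\gamma_1\dots\gamma_j,3)$, for an arbitrary word $\gamma_1\dots\gamma_m$.

Attach to each $x_j$ an $E$-atom followed by the path of machine roles that
spells the first $t$ steps of $N$. This path maps to both $\T_0$ and $\T_1$. It
reaches height $3m$, so on the spine it would need a negative position. Its
effect is exactly to require $\gamma_j\ne*$.

For each non-tautological clause, attach to $x_m$ a path that reads
$K_{\mathsf b}K^{(j)}K_{\mathsf d}K_{\mathsf e}K_{\mathsf a}$ for
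$j=m,\dots,1$, followed by $K_{\mathsf b}$. Here $K^{(j)}$ is $K_{\mathsf c}^b$
if value $b$ of the $j$-th variable satisfies the clause, and $K_{\mathsf c}$
if that variable is absent. The path starts ahead. It must end behind, because
phase $\mathsf c$ of zone $0$ has no node ahead. This is possible exactly when
some literal is satisfied.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:machine}(b)]
We treat connected components separately, and may assume that some variable
carries $\mathit{Root}$. Indeed, the image of any other component has a topmost
node, and subtrees of equal type are isomorphic. So it suffices to try each
variable at one fixed node of each type, which is enforced by a path of roles
$G_\tau$ from the root. This adds $O(1)$ atoms.

\emph{Candidates.} Flatten the tree by sending $(u,\kappa)$ to $(|u|,\kappa)$,
and a private node of position $3(j-1)+i$, $i\in\{1,2,3\}$, to $(j,i)$. Close
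the role atoms of the image under translations of $j\in\Z$. We call $j$ the
block of $(j,\kappa)$. Nodes with $j\le0$, other than $(0,3)$, are \emph{above
the root}.

In the flat structure, each role other than the $K$'s is a partial bijection
between two fixed kinds. Two different phases share at most one kind. So, if a
set is a singleton or the pair of nodes of a phase, its image under a role or
an inverse role is again contained in such a set. Propagating from the root and
enforcing 1-consistency, we either reject or leave each variable with one
\emph{candidate} node, or with the two nodes of one phase of one zone. Atoms
between two-candidate variables are $K$-atoms between consecutive phases.

\emph{Private copies.} A \emph{cluster} is a connected component of the query
under the machine roles and the roles $G_\tau$ for non-root types of
$\T_0,\T_1$. A homomorphism maps it wholly to the spine or wholly into one
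private copy. Call it \emph{forced} if it contains the second argument of a
role $G_\tau$ of private type, or a variable whose candidates are all above the
root. Forced clusters must go to private copies. A non-forced cluster in a
private copy can be moved to the spine: choose an infinite branch through the
node where the copy is attached, and keep all positions.

For a forced cluster $Z$, let $B(Z)$ be the set of $b$ such that $q_Z$ maps $Z$
into a copy of $\T_b$ and $\partial Z$ to the node where it is attached. Some
variable must go to the root of $\T_b$, and the roles inside $\T_b$ are partial
injections. So $B(Z)$ is computable in polynomial time. Reject if it is empty.
Otherwise the variables of $\partial Z$ have a common candidate $(j,3)$, and we
reject if $j\le0$. Delete $Z$, identify these variables, and record that the
letter of their block must be in $B(Z)$.

If $B(Z)=\{0,1\}$, then $q_Z$ has no role $G_\tau$. So $Z$ has a variable above
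the root, whose height is at least $3j$. Lemma~\ref{l:climb} gives
\begin{equation}\label{eq:free}
3j\le s_N(n).
\end{equation}

It remains to map the rest of the query to the spine. Remove the candidates
above the root and restore 1-consistency. Each remaining $G_\tau$-atom
prescribes one letter. Thus certain one-candidate variables carry \emph{letter
constraints}. Each is a singleton, or is $\{0,1\}$ in a block
satisfying~\eqref{eq:free}.

\emph{States and letters.} Choose a \emph{state}, ahead or behind, for each
two-candidate variable, with the order ahead $<$ behind. A \emph{$j$-group} is
a connected component of the variables placed in blocks $\ge j$. A map to the
spine that respects adjacency amounts to a choice of states together with one
letter for each $j$-group, $j\ge1$. It is a homomorphism if it satisfies the
letter constraints and the conditions imposed by the $K$-atoms. The table shows
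the following.
\begin{enumerate}
\item[(i)] Each condition fixes a state, is an inequality between two states,
or is false.
\item[(ii)] An inequality stays within a zone, except that $K_{\mathsf e}$
requires a state of zone $j+1$ to be at least a state of zone $j$.
\item[(iii)] Only the conditions from $K_{\mathsf c}^b$ depend on a letter. In
zone $j$ they depend on the letter of the $j$-group containing the atom, and
they are weakest for $*$.
\item[(iv)] Whether a variable lies in a block $\ge j+1$ depends on its state
only in phases $\mathsf b,\mathsf c$ of zone $j$. There it does so exactly when
it is behind.
\end{enumerate}

We process the groups recursively, starting with the whole query as a
$0$-group, which needs no letter. When a $j$-group $X$ is reached, the states
of zones below $j$ are fixed. Intersect the letter constraints of the variables
of $X$ in block $j$. If $*$ is allowed, choose it. Otherwise try each allowed
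letter. For the chosen letter, compute by unit propagation the least states for
the variables of $X$ in zone $j$, failing if there are none. By (iv), this
determines the $(j+1)$-groups inside $X$. Process each of them.

Choosing $*$ loses no solution, by (iii). Lowering the states of zone $j$ to
the least ones loses none either. By (ii), it preserves the conditions on zone
$j+1$. By (iv), it only shrinks or splits the $(j+1)$-groups, whose parts can
keep their letters, and it leaves deeper groups unchanged. Different
$(j+1)$-groups are independent, since they are adjacent only to variables whose
states are already fixed. So the procedure is correct.

Two letters are tried only at levels satisfying~\eqref{eq:free}. The total size
of the groups processed at most doubles at each such level, and does not grow
at the others. The time bound follows.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:negative}]
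For Item~1, let $N$, for $i=1,2,\dots$, mark $2^i$ cells and count to $2^{i^2}$
in binary. Then $s_N(n)=2^{\Theta(\sqrt{\log n})}$. By
Theorem~\ref{th:machine}(b), $\mathcal L_N$ is decidable in time
$2^{n^{o(1)}}$, so under ETH it is not NP-hard. By
Theorem~\ref{th:machine}(a), 3-SAT with $m$ variables reduces to queries of
size $2^{O(\log^2m)}$. A quasi-polynomial algorithm for $\mathcal L_N$ would
give one for 3-SAT, again contradicting ETH.

For the other items, a machine can run a computation in two modes. In
\emph{fast} mode it visits a new cell after each simulated step. In \emph{slow}
mode, before visiting a new cell, it runs a binary counter over all visited
cells. If $N$ eventually stays fast, then $s_N(n)=\Omega(\sqrt n)$ and
$\mathcal L_N$ is NP-hard. If it eventually stays slow, then
$s_N(n)=O(\log n)$ and $\mathcal L_N$ is in P. For Item~3, let $N$ simulate a
given machine in slow mode, and switch to fast mode forever if that machine
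halts.

Item~2 uses Ladner's delayed diagonalization~\cite{Lad75}. By the recursion
theorem, $N$ may use its own description, and so it can decide $\mathcal L_N$.
In stage $2i$ it searches, in fast mode, for a query on which the $i$-th
polynomially clocked machine is wrong about $\mathcal L_N$. In stage $2i+1$ it
searches, in slow mode, for a formula on which the $i$-th polynomially clocked
machine with oracle $\mathcal L_N$ is wrong about satisfiability. If some stage
never ended, $\mathcal L_N$ would be in P and satisfiability would reduce to
it, giving $\mathrm{P}=\mathrm{NP}$. So all stages end, and $\mathcal L_N$ is
neither in P nor NP-hard.\qed
\end{proof}

\section{Conclusions}\label{sec:concl}

For forward ontologies, a definable NP-hard finite CSP is the only obstacle to
verifying completeness for a fixed tuple in quasi-polynomial time. Once inverse
roles are allowed in role inclusions, the complexity over a fixed system can
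follow the space usage of an arbitrary Turing machine, and under ETH no such
dichotomy exists.

Several questions remain: (\emph{i}) whether tame forward systems admit
polynomial-time verification; (\emph{ii}) whether the dichotomy holds for
\textit{DL-Lite}$_{\mathit{core}}$, where pockets can overlap without being
nested; (\emph{iii}) whether tameness is decidable; and (\emph{iv}) how to
classify individual datasets with several tuples over a system that is not
tame.

\begin{thebibliography}{99}
\bibitem{BKW17} L.~Barto, A.~Krokhin, and R.~Willard. Polymorphisms, and how to
use them. In \emph{The Constraint Satisfaction Problem: Complexity and
Approximability}, Dagstuhl Follow-Ups 7, 2017.
\bibitem{BKKPRZ17} M.~Bienvenu, S.~Kikot, R.~Kontchakov, V.~Podolskii,
V.~Ryzhikov, and M.~Zakharyaschev. The complexity of ontology-based data access
with OWL~2~QL and bounded treewidth queries. In \emph{PODS}, 2017.
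\bibitem{BCLW14} M.~Bienvenu, B.~ten Cate, C.~Lutz, and F.~Wolter.
Ontology-based data access: A study through disjunctive Datalog, CSP, and
MMSNP. \emph{ACM Trans.\ Database Syst.}, 39(4), 2014.
\bibitem{BBHS26} M.~Bodirsky, D.~Bradley-Williams, E.~Hrushovski, and
C.~Spiess. A non-dichotomy for CSPs of stable $\omega$-categorical structures.
arXiv:2610.19940, 2026.
\bibitem{BG08} M.~Bodirsky and M.~Grohe. Non-dichotomies in constraint
satisfaction complexity. In \emph{ICALP}, 2008.
\bibitem{BMM18} M.~Bodirsky, B.~Martin, and A.~Mottet. Discrete temporal
constraint satisfaction problems. \emph{J.\ ACM}, 65(2), 2018.
\bibitem{Bul17} A.~Bulatov. A dichotomy theorem for nonuniform CSPs. In
\emph{FOCS}, 2017.
\bibitem{BGKW26} A.~Bulatov, X.~Gong, B.~Khoussainov, and X.~Wang. Automatic
constraint satisfaction problem. arXiv:2604.19266, 2026.
\bibitem{CDLLR07} D.~Calvanese, G.~De~Giacomo, D.~Lembo, M.~Lenzerini, and
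R.~Rosati. Tractable reasoning and efficient query answering in description
logics: The DL-Lite family. \emph{J.\ Autom.\ Reasoning}, 39(3), 2007.
\bibitem{CCL21} G.~Cima, F.~Croce, and M.~Lenzerini. QDEF and its
approximations in OBDM. arXiv:2108.10021, 2021.
\bibitem{FJLPW19} M.~Funk, J.~C. Jung, C.~Lutz, H.~Pulcini, and F.~Wolter.
Learning description logic concepts: When can positive and negative examples be
separated? In \emph{IJCAI}, 2019.
\bibitem{KKZ11} S.~Kikot, R.~Kontchakov, and M.~Zakharyaschev. On
(in)tractability of OBDA with OWL~2~QL. In \emph{Description Logics}, 2011.
\bibitem{Lad75} R.~Ladner. On the structure of polynomial time reducibility.
\emph{J.\ ACM}, 22(1), 1975.
\bibitem{LTW09} C.~Lutz, D.~Toman, and F.~Wolter. Conjunctive query answering
in the description logic $\mathcal{EL}$ using a relational database system. In
\emph{IJCAI}, 2009.
\bibitem{LW17} C.~Lutz and F.~Wolter. The data complexity of description logic
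ontologies. \emph{Log.\ Methods Comput.\ Sci.}, 13(4), 2017.
\bibitem{MM08} M.~Mar\'oti and R.~McKenzie. Existence theorems for weakly
symmetric operations. \emph{Algebra Universalis}, 59, 2008.
\bibitem{Pie26} L.~Pieper. Discrete temporal CSPs et al. arXiv:2610.21967,
2026.
\bibitem{ST83} D.~Sleator and R.~Tarjan. A data structure for dynamic trees.
\emph{J.\ Comput.\ Syst.\ Sci.}, 26(3), 1983.
\bibitem{Zhuk20} D.~Zhuk. A proof of the CSP dichotomy conjecture.
\emph{J.\ ACM}, 67(5), 2020.
\bibitem{Zhuk24} D.~Zhuk. A simplified proof of the CSP dichotomy conjecture
and XY-symmetric operations. arXiv:2404.01080, 2024.
\end{thebibliography}
\end{document}
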